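# Chattering in Sequential Batch Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X_1,X_2,\ldots$ be i.i.d. $N(\theta,1)$. We test $\theta=-\mu$ against $\theta=\mu$ sequentially, buying observations in batches from a finite price list. We ask how many times the Bayes batch size changes as the sufficient statistic runs through the continuation interval.

The answer depends on the sizes with the lowest price per observation. If the smallest of them divides the others, the number of changes is bounded. Otherwise it has the exact order of the length of the interval. In that case, every probability ratio test with a constant batch size and a long continuation interval can be improved in both error probabilities and both expected costs at once. For two sizes with nearly equal unit prices, we find the order uniformly in the prices.

## Introduction

Suppose that at each look the statistician either stops or buys $j$ further observations at a price $c_j$, where $j$ belongs to a finite set $B$. Greenshtein [7] treated $B=\{1,2\}$, extending the monotonicity theorem of Brown, Cohen and Strawderman [2]. He showed that the Bayes size changes at most twice across the continuation interval. For $B=\{1,\ldots,M\}$ and $c_j=p+cj$, he showed that the preference between any two sizes is reversed at most twice. He set aside the case $c_2\ge 2c_1$, since without a discount one simply takes the smaller batch.

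We ask what becomes of that remark for other lists. If there is no discount, is the smallest batch best, at least far from the stopping boundaries? If not, how often does the Bayes size change? Already for $B=\{2,3\}$ and $c_j=j$, the Bayes size turns out never to settle. Its changes have a density bounded above and below throughout the continuation interval, however long that interval is. Borrowing a word from control theory, we call this chattering. Theorem 1 decides for every price list whether it occurs.

The dynamic programming theory of these tests is in Schmitz [12] and Novikov [9]. Rieder and Wentges [11] disproved the "onion-skins" conjecture, that the regions of the different sizes are nested. Bartroff [1] found asymptotically optimal sizes when a look is much dearer than an observation. The bounded case of Theorem 1 is an analogue of the turnpike theorems for knapsack and renewal problems [3], [6], [10]. We know of no earlier result on the rate at which the number of changes can grow.

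Total positivity, the tool of [7], is replaced here by a weighted inequality of Carleman type. Two ideas come from the theory of unique continuation: keeping the exponent of the weight away from a discrete set of resonances, as in Jerison and Kenig [8], and counting zeros by a doubling estimate and Jensen's formula, as in Donnelly and Fefferman [4].

## Section 1: Preliminaries

The hypotheses are $H_1:\theta=-\mu$ and $H_2:\theta=\mu$, with $0<\mu\le\mu_0$. The prices $c_j$, $j\in B$, are positive and strictly increasing in $j$, and $M=\max B$. As in [7], an initial sample is given, and $S_m=X_1+\cdots+X_m$. The horizon is infinite.

Under $H_i$ a procedure has an error probability $\alpha_i$ and an expected sampling cost $\Gamma_i$, which we require to be finite. A Bayes procedure minimizes
$$L_1\alpha_1+L_2\alpha_2+p_1\Gamma_1+p_2\Gamma_2,\qquad L_i>0,\quad p_i\ge0,\quad p_1+p_2=1 .$$
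Unless stated otherwise, constants depend only on $B$, the prices and $\mu_0$, and not on $\mu$, $L_i$ or $p_i$. The value of $C$ may change from line to line.

Denote
$$h(s)=p_1e^{-\mu s}+p_2e^{\mu s},\qquad q_n(y)=(2\pi n)^{-1/2}e^{-n\mu^2/2-y^2/2n},\qquad Q^nf=q_n*f .$$
Then $Qe^{\pm\mu s}=e^{\pm\mu s}$ and $h(s+y)\le e^{\mu_0|y|}h(s)$. Up to a positive factor, the minimal additional risk given $S_m=s$ is
$$V(s)=\inf\{(L_1\alpha_1+p_1\Gamma_1)e^{-\mu s}+(L_2\alpha_2+p_2\Gamma_2)e^{\mu s}\},$$
where the infimum is over all ways of continuing. It satisfies the usual equation ([9], [12])
$$V=\min\Big\{L_2e^{\mu s},\ L_1e^{-\mu s},\ \min_{j\in B}(c_jh+Q^jV)\Big\},\tag{1}$$
and a Bayes procedure almost surely takes a minimizing action at every look.

From its definition as an infimum, $Ve^{\mu s}$ is a concave nondecreasing function of $e^{2\mu s}$, $Ve^{-\mu s}$ is nonincreasing, and $QV\le V$. Hence the *regret* of size $j$,
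$$u_j=c_jh+Q^jV-V,$$
is continuous and satisfies $0\le u_j\le c_jh$.

As $s\to\infty$, the functions $e^{\mu s}V$ and $e^{\mu s}Q^jV$ have the same finite limit, while $e^{\mu s}h\ge1$. So all the $u_j$ are positive for large $s$, and likewise for large $-s$. Therefore $\{V=L_2e^{\mu s}\}=(-\infty,a]$ and $\{V=L_1e^{-\mu s}\}=[b,\infty)$, with $a,b$ finite. We assume $a<b$. Then $\min_ju_j=0$ on $[a,b]$. Let $d(s)$ be the distance from $s$ to the complement of $(a,b)$.

Translating $s$ and rescaling the risk gives a problem of the same kind, so we may assume $a=0$ and $h(a)=1$ when convenient. By reflection, statements about $a$ also hold for $b$.

Denote
$$\gamma=\min_j c_j/j,\qquad e_j=c_j-j\gamma,\qquad B^*=\{j\in B:e_j=0\},$$
$$G_n=1+Q+\cdots+Q^{n-1},\qquad w=\gamma h+QV-V.$$
Since $0\le V-QV\le V-Q^jV\le c_jh$, we have $|w|\le Ch$. For $i,j\in B$ the definitions give
$$u_j-u_i=Q^iu_j-Q^ju_i,\tag{2}$$
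$$u_j=e_jh+G_jw,\qquad G_iu_j-G_ju_i=(ic_j-jc_i)h.\tag{3}$$
In particular,
$$u_j\le G_iu_j=G_ju_i\qquad(i,j\in B^*).\tag{4}$$

### Growth and Zeros

For $\Lambda>0$ let
$$\|f\|_x=\sup_y\ e^{-\Lambda|y-x|}\int_y^{y+1}|f| .$$
We will use the elementary bounds $\|Qf\|_x\le C(\Lambda)\|f\|_x$ and $q_n\le Cq_{2M}$ for $1\le n\le 2M$.

**Proposition 1.1:** Let $f,g$ be continuous with $\|f\|_x,\|g\|_x\le KY$, where $K\ge1$ and $Y>0$.

(a) If $Q^{2M}|f|(x)\ge Y/K$, then $|f|\ge Y/2K$ at some point within distance $C(K,\Lambda)$ of $x$.

(b) Let $F=Q^if-Q^jg$ with $1\le i,j\le M$. If $|F|\ge Y/K$ at some point of $[x-K,x+K]$, then $F$ has at most $C(K,\Lambda)$ zeros in that interval.

**Proof:** (a) For $R=R(K,\Lambda)$ large, the complement of $[x-R,x+R]$ contributes at most $Y/2K$ to the integral $Q^{2M}|f|(x)$. Since $\int q_{2M}\le1$, the claim follows.

(b) We have $|q_n(y+\mathrm it)|=q_n(y)e^{t^2/2n}$. So $F$ is entire, and $|F(\zeta)|\le C(K,\Lambda)Y$ for $|\zeta-x|\le5K$. Apply Jensen's formula to the disc of radius $4K$ about the given point. □

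We also need the Blaschke condition ([5], Chapter 11). If a bounded analytic function on $\operatorname{Re}\zeta>\xi_0$ is not identically zero, its zeros satisfy
$$\sum_n\frac{\operatorname{Re}\zeta_n-\xi_0}{1+|\zeta_n|^2}<\infty .$$

## Section 2: Main Theorem

**Definition 2.1:** Size $j$ is *optimal* at $s\in(a,b)$ if $u_j(s)=0$. The point $s$ is a *switch* if no one size is optimal throughout a neighborhood of $s$. The number of switches is denoted by $\nu$.

Throughout this section $k=\min B^*$.

**Theorem 1:** There is a constant $R$, depending only on $B$, the prices and $\mu_0$, with the following properties.

(i) If $k$ divides every member of $B^*$, then $k$ is the only optimal size on $[a+R,b-R]$, and $\nu\le R$.

(ii) Otherwise, every subinterval of $(a,b)$ of length $R$ contains a switch, and every interval of length $1$ contains at most $R$ switches. In particular,
$$\lfloor (b-a)/R\rfloor\le\nu\le R\,\lceil b-a\rceil .$$

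Lemmas 1 and 2 give (i) by showing that $u_j-e_jh$ decays at least exponentially away from the boundaries. The main difficulty in (ii) is to show that nowhere do the regrets decay faster than exponentially. This is done in Lemmas 3 to 5.

**Lemma 1:** For $t\ge0$,
$$u_j(a-t)\ge c_j\big(1-e^{\mu_0t-t^2/2M}\big)h(a-t).\tag{5}$$
For $i<j$ in $B$ and any $K$, the function $u_j-u_i$ has at most $C(K)$ zeros within distance $K$ of $a$ or $b$.

**Proof:** The function $f=L_2e^{\mu s}-V$ is nonnegative and vanishes on $(-\infty,a]$. On that half line, $c_jh-u_j=Q^jf$. For $y\ge a$ we have $q_j(a-t-y)\le e^{-t^2/2M}q_j(a-y)$. Thus
$$Q^jf(a-t)\le e^{-t^2/2M}Q^jf(a)\le e^{-t^2/2M}c_jh(a),$$
which gives (5).

For a large constant $t$, it follows that $(u_j-u_i)(a-t)\ge\frac12(c_j-c_i)e^{-\mu_0t}h(a)$. Now use (2) and Proposition 1.1(b), with $x=a$, $Y=h(a)$ and $\Lambda=\mu_0$. □

Ties between sizes are therefore isolated. Every switch is a tie between two optimal sizes, and on a subinterval of $(a,b)$ with no switch, one size is optimal throughout.

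**Lemma 2:** There is $\eta>0$ such that $|u_j-e_jh|\le Ce^{-\eta d}h$ for every $j\in B$.

**Proof:** Let $\psi=e^{-\eta d}h$, with $\eta$ to be chosen. Let $W=\sup|w|/\psi$, which is finite because $d$ is bounded. We first show that
$$G_nw\le Q^nG_M|w|+CG_n\psi\qquad(n\ge1).\tag{6}$$

Run the Markov chain with transition operator $f\mapsto h^{-1}Q(hf)$, and cut time into consecutive blocks. A block that starts with the chain in $(a,b)$ has length $j$, the smallest optimal size at that state. Any other block has length one. Given the past, the expected sum of $w/h$ over a block of the first kind is $-e_j\le0$, by (3). For a block of the second kind it is at most $C$, and $\psi/h=1$ at that state. Add over the blocks that start before time $n$. They cover the times $0,\ldots,n-1$ and at most $M$ further times, and (6) follows.

The functions $q_n(y)e^{\pm\mu y}$ are the $N(\pm n\mu,n)$ densities, so $\int|q_{n+1}-q_n|e^{\pm\mu y}dy\to0$ uniformly in $\mu\le\mu_0$. Also $|d(s+y)-d(s)|\le|y|$. Put $\delta=1/(28M)$ and $n_1=96M^2$. We may therefore choose first a positive multiple $m$ of $k$, and then $\eta>0$, so that
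$$|Q^m(k-G_k)w|\le\delta W\psi,\qquad Q^n\psi\le2\psi\quad\text{for }n\le(n_1+1)(m+k)+M.$$

When $n$ is a multiple of $k$, we have $G_nw=u_k+Q^ku_k+\cdots+Q^{n-k}u_k$. This is nonnegative and nondecreasing along such $n$. Let $F=G_{m+k}w$. The identity
$$w=(1-Q)G_mw+k^{-1}Q^mu_k+k^{-1}Q^m(k-G_k)w$$
gives
$$|w|\le(1+Q)F+\delta W\psi.\tag{7}$$
For $n=i(m+k)$, $i=1,\ldots,n_1$, inequalities (6) and (7) yield
$$F\le G_nw\le G_M(1+Q)Q^nF+(2M\delta W+C)\psi .$$
The sum of $Q^nF$ over these $n$ is at most $G_{(n_1+1)(m+k)}w$, which by (6) is at most $(2MW+C)\psi$. Averaging over $n$,
$$F\le(8M^2W/n_1+2M\delta W+C)\psi .$$
Substituting in (7) gives $W\le W/2+C$. Thus $W\le C$, and the lemma follows from (3). □

For the next three lemmas assume case (ii), and denote
$$J=\{j\in B^*:k\nmid j\},\qquad A=J\cup\{k\},\qquad z=z(\zeta)=e^{(\zeta^2-\mu^2)/2}.$$
Here $J$ is not empty and $k\ge2$. Under the transform $\hat f(\zeta)=\int e^{\zeta s}f(s)\,ds$, the operator $Q$ becomes multiplication by $z$.

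**Lemma 3:** For every $t>0$ there are constants $t'>t$ and $\delta>0$ such that
$$\int_{a+t}^{a+t'}u_k\ge\delta h(a).$$

**Proof:** Take $a=0$ and $h(a)=1$. If the claim is false, there is a sequence of problems, the $n$th of which has $\int_t^nu_k\le1/n$. Fix $\ell\in J$. Since $0\le u_j\le Ce^{\mu_0|s|}$, there is a subsequence along which $\mu$ converges in $[0,\mu_0]$ and $u_k,u_\ell$ converge weakly on compact sets to functions $v_k,v_\ell\ge0$. These limits satisfy (2) and (4) almost everywhere, with the limiting $\mu$. The function $v_k$ vanishes on $(t,\infty)$, but by (5) it is not zero.

The transform $\hat v_k$ converges absolutely for $\operatorname{Re}\zeta>\mu_0$. So does $\hat v_\ell$, because $0\le v_\ell\le G_\ell v_k$. By (2),
$$(z^k-1)\hat v_\ell=(z^\ell-1)\hat v_k .$$
At the points $\zeta_n=(\mu^2+4\pi\mathrm i(n+1/k))^{1/2}$ we have $z=e^{2\pi\mathrm i/k}$, so $z^k=1\ne z^\ell$. Hence $\hat v_k(\zeta_n)=0$ for large $n$.

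The function $e^{-t\zeta}\hat v_k(\zeta)$ is bounded on $\operatorname{Re}\zeta>\mu_0+1$. Its zeros $\zeta_n$ contribute terms of order $n^{-1/2}$ to the Blaschke sum, which therefore diverges. Thus $v_k=0$, a contradiction. □

For $\lambda\ge2\mu_0+2$ put $\omega_0=(\lambda^2-\mu^2)^{1/2}$, so that $\omega_0\ge\lambda/2$. Call $\lambda$ *nonresonant* if $k\lambda\omega_0\equiv\pi\pmod{2\pi}$. The derivative of $k\lambda\omega_0$ in $\lambda$ is at least $2k\lambda>2\pi$, so every unit interval in this range contains a nonresonant value.

Let $Z$ be convolution with $e^{\lambda y}q_1(y)$. Then $Z(e^{\lambda s}f)=e^{\lambda s}Qf$, and on $L^2$ the operator $Z$ is the Fourier multiplier $z(\lambda+\mathrm i\omega)$. Denote
$$\kappa=\frac1{20k},\qquad \mathcal E(U)=\sum_{n\in\mathbb Z}\Big(\int_{n\lambda}^{(n+1)\lambda}U\Big)^2 .$$

**Lemma 4:** There are constants $\sigma>0$ and $\lambda_0$ such that the following hold for nonresonant $\lambda\ge\lambda_0$.

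(a) $Z^k-1$ is invertible on $L^2$, and $(Z^k-1)^{-1}f=-f+g_k*f$, where $|g_k(y)|\le C\lambda e^{-\kappa|y|/\lambda}$.

(b) Let $T_j=(Z^j-1)(Z^k-1)^{-1}$. For every nonnegative $U\in L^1\cap L^2$,
$$\int U\,\min_{j\in J}T_jU\ \ge\ \sigma\,\mathcal E(U).$$

**Proof:** Constants in this proof do not depend on $\lambda$. Let $\zeta=\xi+\mathrm i\omega$ lie in the strip $|\xi-\lambda|\le\kappa/\lambda$. Then $\arg z=\xi\omega$, and $2\log|z|$ differs from $\omega_0^2-\omega^2$ by at most $3\kappa$. Consequently
$$\min(|z|,|z|^{-1})\le C\beta(\omega),\qquad\text{where }\ \beta(\omega)=e^{-\lambda||\omega|-\omega_0|/4}.$$
We claim that in the strip
$$|z^k-1|\ge C^{-1}\max(1,|z|^k).\tag{8}$$
This is clear if $|\log|z||>\kappa$. Otherwise $|\omega^2-\omega_0^2|\le5\kappa$, so $||\omega|-\omega_0|\le10\kappa/\lambda$, and
$$k\,\big|\xi|\omega|-\lambda\omega_0\big|\le21k\kappa<\pi/2 .$$
By nonresonance $\operatorname{Re}z^k<0$, and (8) holds again.

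For $1\le r\le k$, let $g_r$ be the convolution kernel of the multiplier $z^r/(z^k-1)$. If $r<k$, this multiplier is at most $C\beta$ in modulus, so its modulus has integral at most $C/\lambda$ on each vertical line of the strip. Moving the line of Fourier inversion to the edges of the strip gives
$$|g_r(y)|\le C\lambda^{-1}e^{-\kappa|y|/\lambda}\qquad(0<r<k).\tag{9}$$
If $r=k$, the modulus is at most $C\min(1,|z|)$, whose integral is at most $C\lambda$. The same argument then proves (a).

For $j\in J$ let $r$ be the remainder of $j$ modulo $k$. Then $0<r<k<j$, and
$$T_j=(1-Z^k)^{-1}+Z^r(Z^k-1)^{-1}+(Z^r+Z^{r+k}+\cdots+Z^{j-k}).$$
The operators in the last bracket have positive kernels. On $[0,\lambda]$ the kernel of $Z^r$ is at least $4\sigma$, where $4\sigma=(2\pi M)^{-1/2}e^{-M\mu_0^2/2}$. By (9), for every $j\in J$,
$$T_jU\ge(1-Z^k)^{-1}U+4\sigma\,1_{[0,\lambda]}*U-C\lambda^{-1}e^{-\kappa|\cdot|/\lambda}*U.\tag{10}$$

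The real part of $(1-z^k)^{-1}$ is nonnegative when $|z|\le1$, and by (8) it is at least $-C\beta$ when $|z|>1$. Moreover,
$$\beta(\omega)\le C\sum_\pm\big(1+\lambda^2(\omega\pm\omega_0)^2\big)^{-1},$$
and this sum is the Fourier transform of $\lambda^{-1}e^{-|y|/\lambda}\cos\omega_0y$. Plancherel's theorem and $U\ge0$ give
$$\int U\,(1-Z^k)^{-1}U\ge-\frac C\lambda\iint U(s)U(y)e^{-|s-y|/\lambda}\,ds\,dy .$$

Multiply (10) by $U$ and integrate. We obtain
$$\int U\min_{j\in J}T_jU\ge2\sigma\iint_{|s-y|\le\lambda}U(s)U(y)\,ds\,dy-\frac C\lambda\iint U(s)U(y)e^{-\kappa|s-y|/\lambda}\,ds\,dy.$$
The first double integral is at least $\mathcal E(U)$. The second is at most $C\mathcal E(U)$, by splitting the line into the intervals $[n\lambda,(n+1)\lambda)$ and using the Cauchy–Schwarz inequality. So (b) holds for large $\lambda$. □

The sizes outside $A$ are not used far from the boundaries. Indeed, by Lemma 2 a size with $e_j>0$ is optimal only where $d$ is bounded by a constant. A proper multiple $nk\in B^*$ is never optimal, since $u_{nk}\ge Q^ku_k>0$. Thus for some constant $R_0>0$,
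$$\min_{j\in A}u_j(s)=0\quad\text{and}\quad u_j(s)>0\ \text{ for }j\notin A,\qquad\text{whenever }d(s)\ge R_0.\tag{11}$$
This argument also applies in case (i), with $A=\{k\}$.

Denote $Y(x)=\sum_{j\in A}Q^Mu_j(x)$. This is positive by (5).

**Lemma 5:** There are constants $\Lambda\ge\mu_0$ and $R_1\ge R_0$ such that $\|u_k\|_x\le CY(x)$ whenever $d(x)\ge R_1$.

**Proof:** Take $a=0$ and $h(a)=1$. Apply Lemma 3 with $t=R_0+1$, and let $R_1=t'$. Fix $x$ with $d(x)\ge R_1$, and put
$$\chi=1_{(-\infty,x]},\qquad U_j=e^{\lambda s}\chi u_j,\qquad U=U_k .$$
These functions belong to $L^1\cap L^2$. By (11), the product $U\min_{j\in J}U_j$ vanishes to the right of $R_0$. Hence
$$\int U\min_{j\in J}U_j\le Ce^{2\lambda R_0},$$
with $C$ independent of $\lambda$. On the other hand, for $\lambda\ge R_1$, Lemma 3 gives $\mathcal E(U)\ge\delta^2e^{2\lambda(R_0+1)}$. We may therefore fix a large constant $\Lambda$ and a nonresonant $\lambda\in[\Lambda-1,\Lambda]$ such that Lemma 4 applies and
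$$\int U\min_{j\in J}U_j\le\tfrac12\sigma\mathcal E(U).\tag{12}$$
From now on constants may depend on $\Lambda$.

Without the cutoff $\chi$, identity (2) would say $(Z^k-1)U_j=(Z^j-1)U$. Let $f_j=(Z^k-1)U_j-(Z^j-1)U$ be the error. By (2),
$$e^{-\lambda s}f_j=[Q^k(\chi u_j)-\chi Q^ku_j]-[Q^j(\chi u_k)-\chi Q^ju_k].$$
Evaluated at $s$, each bracket is an integral over points $y$ on the other side of $x$. For these, $(s-y)^2\ge(s-x)^2+(x-y)^2$, and so
$$|f_j(s)|\le Ce^{\lambda s-(s-x)^2/2M}\,Y(x).$$
Since $U_j-T_jU=(Z^k-1)^{-1}f_j$, Lemma 4(a) gives
$$|U_j-T_jU|(s)\le Ce^{\lambda x}Y(x)e^{-\kappa|s-x|/\lambda}.$$
Combining this with Lemma 4(b), (12) and the Cauchy–Schwarz inequality,
$$\sigma\mathcal E(U)\le\tfrac12\sigma\mathcal E(U)+Ce^{\lambda x}Y(x)\,\mathcal E(U)^{1/2}.$$
Thus $\mathcal E(U)^{1/2}\le Ce^{\lambda x}Y(x)$.

The integral of $U$ over any unit interval is at most $2\mathcal E(U)^{1/2}$, so $\|\chi u_k\|_x\le CY(x)$. The reflected argument, starting from $b$, bounds $\|(1-\chi)u_k\|_x$ in the same way. □

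**Proof of Theorem 1:** Part (i) follows from (11) with $A=\{k\}$, together with Lemma 1.

For (ii), fix $x$ with $d(x)\ge R_1$. By (4) and Lemma 5,
$$\|u_i\|_x\le CY(x)\quad\text{and}\quad Y(x)\le CQ^{2M}u_i(x)\qquad\text{for every }i\in A.\tag{13}$$
By Proposition 1.1(a), there is a constant $R_2$ such that no $u_i$, $i\in A$, vanishes throughout $[x-R_2,x+R_2]$. Sizes outside $A$ are not optimal at $x$. Taking $x$ to be the midpoint, we see that every subinterval of $(a,b)$ longer than $2\max(R_1,R_2)$ contains a switch.

For the upper bound, let $i<j$ belong to $A$ and put $F=u_j-u_i$. By (4),
$$G_iF=(G_j-G_i)u_i\ge Q^iu_i .$$
Applying $Q^{2M-i}$ and using (13), we get $Y(x)\le CQ^{2M}|F|(x)$. By Proposition 1.1(a), $|F|\ge Y(x)/C$ at some point within a bounded distance of $x$. By (2) and Proposition 1.1(b), $F$ has a bounded number of zeros in $[x-1,x+1]$.

Every switch with $d\ge R_1$ is a zero of one of these functions $F$. The remaining switches are counted by Lemma 1. □

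The theorem restricts every admissible procedure, and not only the Bayes ones.

**Proposition 2.1:** Assume case (ii), and let $\mathcal I$ be an interval of length $R+4M\mu_0$. Let $D$ be a procedure with $\alpha_1,\alpha_2>0$. Suppose that for some $m$ and $j$, the distribution of $S_m$ on the event "$D$ looks at time $m$ and orders a batch of size $j$" has a positive density almost everywhere on $\mathcal I$. Then some randomized procedure has all four of $\alpha_1,\alpha_2,\Gamma_1,\Gamma_2$ strictly smaller than those of $D$.

**Proof:** The attainable vectors $(\alpha_1,\alpha_2,\Gamma_1,\Gamma_2)$ form a convex set. If the conclusion fails, a separating hyperplane gives nonnegative weights $L_1,L_2,p_1,p_2$, not all zero, for which $D$ minimizes the risk. This minimum is positive, since all four coordinates of $D$ are positive. The infimum would be zero if $L_1L_2=0$ or $p_1+p_2=0$. So after normalization, $D$ is Bayes in the sense of Section 1.

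It follows that $u_j=0$ on $\mathcal I$. The proof of (5), which does not use $a<b$, shows that $\mathcal I\subset[a-2M\mu_0,\,b+2M\mu_0]$. Hence $j$ is optimal on an open subinterval of $(a,b)$ of length $R$, contrary to Theorem 1. □

## Section 3: Generalization

Case (ii) requires an exact tie in unit prices. For two sizes, we now show how much chattering survives when the tie is broken. In this section $k$ denotes the smaller size, whether or not it belongs to $B^*$.

**Theorem 2:** Let $B=\{k,\ell\}$, where $k<\ell$ and $k\nmid\ell$. Let $c_k=k$ and $c_\ell=\ell+\varepsilon$, with $0<|\varepsilon|\le\frac12$. There is a constant $C$, depending only on $k$, $\ell$ and $\mu_0$, such that
$$C^{-1}\ \le\ \frac{1+\nu}{1+\min\{b-a,\ \log(1/|\varepsilon|)\}}\ \le\ C .$$

**Proof:** The constants in Lemmas 1 and 2 are uniform in $\varepsilon$, since they use only an upper bound on the prices and a lower bound on $c_\ell-c_k$. One of $e_k,e_\ell$ is at least $k|\varepsilon|/\ell$, and at a switch both regrets vanish. By Lemma 2, every switch satisfies
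$$d\le C+\eta^{-1}\log(1/|\varepsilon|).\tag{14}$$
In place of (4) we have, from (3),
$$G_ku_\ell-G_\ell u_k=k\varepsilon h.\tag{15}$$

Lemma 3, with $t=2$, holds uniformly for $|\varepsilon|\le\varepsilon_0$, for some $\varepsilon_0>0$. Otherwise the sequence in its proof could be chosen with $\varepsilon\to0$, and by (15) the limits would again satisfy (4). If $|\varepsilon|>\varepsilon_0$, the theorem follows from (14) and Lemma 1. So assume $|\varepsilon|\le\varepsilon_0$.

Now (11) holds with $A=B$ and $R_0=1$. Lemma 4, with $J=\{\ell\}$, does not involve the prices, and identity (2) holds for all prices. The proof of Lemma 5 therefore applies unchanged. For $d(x)\ge R_1$, that lemma and (15) give
$$\|u_k\|_x\le CY(x),\qquad\|u_\ell\|_x\le CY',\qquad\text{where }Y'=Y(x)+|\varepsilon|h(x).$$

*Upper bound.* Applying $Q^M$ to (15) shows that $Y'\le CQ^{2M}(u_k+u_\ell)(x)$. By Proposition 1.1(a), $u_k+u_\ell\ge Y'/C$ at a point within a bounded distance of $x$. If $d(x)$ exceeds a constant, this point lies in $(a,b)$, where $u_k+u_\ell=|u_\ell-u_k|$. By (2) and Proposition 1.1(b), the number of switches in $[x-1,x+1]$ is bounded. Lemma 1 and (14) complete the upper bound.

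*Lower bound.* Apply Lemma 3 at the boundary nearer to $x$. Together with $\|u_k\|_x\le CY(x)$, it gives
$$h(x)\le Ce^{2\Lambda d(x)}Y(x).$$
By (15), for both $i=k$ and $i=\ell$,
$$Y(x)\le CQ^{2M}u_i(x)+C|\varepsilon|h(x).$$
Hence, for a large constant $C_1$, both inequalities of (13) hold whenever
$$C_1\le d(x)\le(2\Lambda)^{-1}\log(1/|\varepsilon|)-C_1 .$$
As in Theorem 1, there is then a switch within a bounded distance of every such $x$. This gives the lower bound. □

**Example 1:** Suppose that groups must contain at least $k\ge2$ observations and that the cost is the total sample size. Thus $B=\{k,\ldots,M\}$, $M>k$, and $c_j=j$. This is case (ii).

Fix $\mu$, and let $p_1=p_2=\frac12$ and $L_1=L_2=L\to\infty$. Then $V(b)=Le^{-\mu b}$ lies between $kh(b)$ and $O(\log L)h(b)$, the upper bound coming from a test of fixed sample size. So $b-a=2b\sim\mu^{-1}\log L$, and the number of switches has the exact order $\log L$.

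By the Wald–Wolfowitz theorem [13], the probability ratio test with groups of size $k$ is optimal among tests that use only that size. By Proposition 2.1, once its continuation interval is longer than a constant, a test that sometimes *looks less often* has smaller errors of both kinds and smaller expected sample size under both hypotheses. If size $1$ is added to $B$ at the same unit price, all the switches disappear.

**Example 2:** Take the prices $c_j=p+cj$ of [7], with $0<p\le c$. For $B=\{1,2\}$ there are at most two switches, by [7]. For $B=\{2,3\}$, multiplying the prices and losses by $2/(p+2c)$ gives the situation of Theorem 2, with $\varepsilon=-p/(p+2c)$. So $1+\nu$ has the exact order $1+\min\{b-a,\log(c/p)\}$.

By Lemma 2, the amount at stake near a switch decreases exponentially with its distance from the boundary. The constants in the theorems are not explicit, because Lemma 3 is proved by compactness. The proofs use normality and the two-point prior, and we make no claim for other families or priors.
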